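\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathrm{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\setS}{\mathcal{S}}
\newcommand{\setO}{\mathcal{O}}
\newcommand{\setE}{\mathcal{E}}
\newcommand{\setV}{\mathcal{V}}
\newcommand{\setZ}{\mathcal{Z}}
\newcommand{\setX}{\mathcal{X}}
\newcommand{\setK}{\mathcal{K}}
\newcommand{\DD}{\mathcal{D}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A forcing criterion for globally observing Lipschitz networks with strongly monotone higher-order interactions}
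\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study which nodes of a nonlinear network on a directed hypergraph should be measured to reconstruct its state. Rizzello, Salzano, Boccaletti and De Lellis gave sufficient conditions for the local convergence of a Luenberger-type observer. We extend their conditions with a forcing rule that can be tested by linear programming. For Lipschitz nodes and Lipschitz, strongly monotone coupling, measuring the states of a forcing set makes the same observer converge globally, with constant gains, at any prescribed exponential rate, however weak the coupling is. The criterion is exact for this class. If the measured set is not forcing, then in every node dimension some network of the class admits no constant quadratic Lyapunov function for the linearized error. If, in addition, the node dimension is at least the number of unmeasured nodes, or at least two when all hyperedges have one head, some network admits no convergent observer at all. We also treat partial outputs with contracting internal dynamics, strong coupling, and bounded uncertainties. On a family of opinion networks, three sensors suffice where the earlier design needs one at every node.
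\end{abstract}

\section{Introduction}\label{sec:introduction}

\IEEEPARstart{I}{n} social groups, chemical reactions and many other network systems, the units interact in groups rather than in pairs \cite{boccaletti2023}. Directed hypergraphs describe such interactions, and hyperdiffusive protocols extend diffusive coupling to them \cite{dellarossa2023}. To monitor or control one of these networks, its state has to be estimated from the few nodes that can be equipped with a sensor.

Observability of polynomial dynamics on hypergraphs has been studied through rank and algebraic tests \cite{pickard2023,zhang2024}, and structural conditions for their controllability were recently given in \cite{pickard2026}. These works do not construct observers. The closest work to ours is that of Rizzello, Salzano, Boccaletti and De Lellis \cite{rizzello2026}, who design an observer for hyperdiffusive networks. Their two convergence theorems apply to a group of nodes whose upstream neighbors are already reconstructed. They require the corrected Jacobian of the group to be either uniformly Hurwitz and slowly varying, or uniformly negative definite in its symmetric part. These conditions are only sufficient, and the convergence is local. Global guarantees are left open in \cite{rizzello2026}.

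Two other lines of research bear on the problem. For linear networks on graphs, zero forcing sets \cite{aim2008} characterize strong structural controllability and, by duality, observability \cite{monshizadeh2014,trefois2015}. There are variants for signed graphs \cite{mousavi2019} and, in connection with maximum nullity, for undirected hypergraphs \cite{hogben2018}. For nonlinear systems, global observers are available for triangular and related canonical forms \cite{gauthier1994,hammouri2003,hammouri2010}, or whenever suitable matrix inequalities are feasible \cite{arcak2001}. Such inequalities have also been used to select sensors \cite{nugroho2020}. As far as we know, none of these results identifies the sets of nodes of a hypergraph for which a global observer is guaranteed to exist.

The main contribution of this paper is such a characterization, in terms of a forcing rule that can be tested in polynomial time. Specifically:
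\begin{itemize}
\item Theorem~\ref{thm:chain} combines dissipation with forcing, which carries information from the heads of a hyperedge back to its tails. For bounded trajectories and gains, it covers every network that is certified, group by group, by the convergence theorems of \cite{rizzello2026}.
\item For Lipschitz nodes and Lipschitz, strongly monotone protocols, Theorem~\ref{thm:global} shows that measuring the states of a forcing set gives global exponential convergence at any rate, with constant gains. No stability, slow variation or strong coupling is assumed. Unmeasured, uncoupled internal variables are allowed if they are contracting, in which case they limit the rate.
\item Theorem~\ref{thm:converse} is the converse for this class, and holds even with identical nodes and protocols. It rules out constant quadratic Lyapunov functions in every node dimension, and all observers when the dimension is large enough.
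\item Theorem~\ref{thm:damped} gives a weaker rule that suffices for weakly expanding nodes or strong coupling. In large dimension, it is necessary for heterogeneous networks of nonexpanding nodes.
\end{itemize}

The paper is organized as follows. Section~\ref{sec:preliminaries} defines forcing sets, and Section~\ref{sec:model} states the problem. Section~\ref{sec:conv} contains the convergence theorems and their converses. Node selection is discussed in Section~\ref{sec:design} and robustness in Section~\ref{sec:robust}. Section~\ref{sec:opinion} presents an application to opinion dynamics, and Section~\ref{sec:conclusion} concludes.

\section{Mathematical Preliminaries}\label{sec:preliminaries}

\subsection{Notation}
The standard basis of $\R^N$ is $\delta_1,\ldots,\delta_N$. We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\otimes$ for the Kronecker product, $D\varphi$ for the Jacobian of $\varphi$, and $A^\sym=(A+A^\T)/2$. Inequalities between symmetric matrices are in the semidefinite order. For subspaces $W$ and $U$, $W\otimes U$ is the span of the vectors $w\otimes u$ with $w\in W$, $u\in U$.

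We use Motzkin's transposition theorem \cite{schrijver1986}: if the componentwise system $M_1u>0$, $M_2u\ge0$, $M_3u=0$ has no solution, then $M_1^\T\lambda+M_2^\T\varsigma+M_3^\T r=0$ for some $r$, some $\varsigma\ge0$ and some nonzero $\lambda\ge0$.

\subsection{Directed Hypergraphs}
A directed hypergraph has nodes $\setV=\{1,\ldots,N\}$ and a finite set $\setE$ of hyperedges. A hyperedge $\epsilon$ has disjoint nonempty sets of tails $\mathcal T(\epsilon)$ and heads $\mathcal H(\epsilon)$, and a strength $\sigma_\epsilon>0$. Its weights $\alpha_\epsilon,\beta_\epsilon\in\R^N$ are nonnegative vectors with unit sum, whose supports are $\mathcal T(\epsilon)$ and $\mathcal H(\epsilon)$, respectively. We set
\begin{equation}
k_\epsilon=\alpha_\epsilon-\beta_\epsilon,\qquad b_\epsilon=\sigma_\epsilon\sum_{i\in\mathcal H(\epsilon)}\delta_i .
\end{equation}
Thus $k_\epsilon$ describes what the hyperedge reads, and $b_\epsilon$ where it acts. No two hyperedges have the same tails, heads and weights, so the vectors $k_\epsilon$ are nonzero and pairwise distinct.

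\subsection{Forcing Sets}
A subspace $W\subseteq\R^N$ will represent the linear combinations of node states that have been reconstructed. The \emph{known nodes} and the \emph{unresolved hyperedges} are
\[
\setZ_W=\{i:\delta_i\in W\},\qquad \setE_W=\{\epsilon:k_\epsilon\notin W\}.
\]

\begin{definition}\label{def:pair}
A \emph{forcing pair} $(\lambda,S)$ at $W$ consists of scalars $\lambda_\epsilon\ge0$, $\epsilon\in\setE_W$, and a symmetric $S\in\R^{N\times N}$ such that
\begin{align}
\lambda_\epsilon k_\epsilon+Sb_\epsilon&\in W &&\text{for all }\epsilon\in\setE_W,\label{eq:pair1}\\
S_{il}&=0&&\text{for all }i,l\notin\setZ_W.\label{eq:pair2}
\end{align}
In a \emph{damped pair}, the diagonal entries in \eqref{eq:pair2} are only required to be nonnegative.
\end{definition}

Let $W^+$ be the span of $W$ and of all $k_\epsilon$ such that $\lambda_\epsilon>0$ in some forcing pair at $W$. Sums of pairs are pairs, so a single pair yields all of $W^+$. Given $\setO\subseteq\setV$, the sequence
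\begin{equation}\label{eq:closure}
W_0=\spn\{\delta_i:i\in\setO\},\qquad W_{j+1}=W_j^+
\end{equation}
becomes constant after at most $N-|\setO|$ steps. We denote its limit by $W_\star$. Every forcing pair at $W_\star$ has $\lambda=0$.

\begin{definition}
The set $\setO$ is a \emph{forcing set} if $W_\star=\R^N$. It is a \emph{damped forcing set} if this holds when damped pairs are used in \eqref{eq:closure}.
\end{definition}

Neither property depends on the strengths $\sigma_\epsilon$, which can be absorbed in $\lambda_\epsilon$.

\begin{remark}\label{rem:single}
Suppose that every hyperedge has one head. If the head $i$ of $\epsilon\in\setE_W$ is not known, then $S\delta_i\in W$ by \eqref{eq:pair2}, and so $\lambda_\epsilon=0$. If $i$ is known, \eqref{eq:pair1} reads $\lambda_\epsilon k_\epsilon\equiv-\sigma_\epsilon S\delta_i$ modulo $W$. Hence a known node $i$ resolves its unresolved incoming hyperedges exactly when their vectors $k_\epsilon$ are, modulo $W$, positive multiples of one vector $w$. For sufficiency, take $S=-w\delta_i^\T-\delta_iw^\T$. On a digraph, all the $W_j$ are then coordinate subspaces, and the rule is classical zero forcing: if a known node has exactly one unknown in-neighbor, that neighbor becomes known.
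\end{remark}

\begin{remark}
With several heads, hyperedges may have to be resolved jointly. Consider the hyperedges $\{3\}\to\{1\}$, $\{3,4\}\to\{1,2\}$ and $\{4\}\to\{2\}$, with unit strengths and uniform weights, and let $\setO=\{1,2\}$. No linear combination of the equations of nodes 1 and 2 isolates one hyperedge. Yet $\setO$ is forcing: take $\lambda=(1,2,1)$, and let $S_{13}=S_{31}=S_{24}=S_{42}=-1$ be the only nonzero entries of $S$.
\end{remark}

\section{Network model and problem formulation}\label{sec:model}

Let $x_i\in\R^n$ be the state of node $i$, and $x=[x_1;\ldots;x_N]$. The nodes interact through their first $q$ components, $1\le q\le n$, which are selected by $\Gamma=[I_q\ \ 0]$:
\begin{equation}\label{eq:network}
\dot x_i=f_i(x_i)+\sum_{\epsilon:\,i\in\mathcal H(\epsilon)}\sigma_\epsilon\Gamma^\T g_\epsilon\big((k_\epsilon^\T\otimes\Gamma)x\big).
\end{equation}
The outputs are $y_i=h(x_i)$, $i\in\setO$, and all maps are $C^1$. The network is \emph{homogeneous} if $f_i=f$ and $g_\epsilon=g$ for all $i$ and $\epsilon$, with $g(0)=0$. The model of \cite{rizzello2026} is the case $q=n$, $f_i=f$, $g_\epsilon=g$.

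We abbreviate the network as $\dot x=\Phi(x)$, $y=Y(x)$. Its Jacobians are $C=DY$ and
\begin{equation}\label{eq:A}
A=D\Phi=\diag(Df_i)+\sum_{\epsilon\in\setE}b_\epsilon k_\epsilon^\T\otimes\Gamma^\T Dg_\epsilon\Gamma .
\end{equation}
We keep the observer structure of \cite{rizzello2026}, namely
\begin{equation}\label{eq:observer}
\dot{\hat x}=\Phi(\hat x)+L\big(y-Y(\hat x)\big),
\end{equation}
and denote the observation error by $e=x-\hat x$.

\textit{Observation problem.} Given $\eta\ge0$, find $\setO$ and $L$ such that, for some $\chi\ge 1$ and $\eta'>\eta$,
\begin{equation}\label{eq:goal}
\|e(t)\|\le\chi\exp(-\eta't)\|e(0)\|,\qquad t\ge0.
\end{equation}
The solution is \emph{global} if \eqref{eq:goal} holds for all $x(0)$ and $\hat x(0)$.

Our first theorem applies to general networks \eqref{eq:network}. The others concern the following class.

\begin{definition}\label{def:adm}
The network is \emph{admissible} if $h(x_i)=\Gamma x_i$ and there are positive constants $\ell,m,M$ such that, everywhere,
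\begin{enumerate}
\item[A1)] $\|Df_i\|\le\ell$ for all $i$;
\item[A2)] $\|Dg_\epsilon\|\le M$ and $(Dg_\epsilon)^\sym\ge mI_q$ for all $\epsilon$;
\item[A3)] if $q<n$, the lower right block $J_i$ of $Df_i$, of order $n-q$, satisfies $(P_{\mathrm{in}}J_i)^\sym\le-\eta_0P_{\mathrm{in}}$ for all $i$, with constant $P_{\mathrm{in}}>0$ and $\eta_0>0$.
\end{enumerate}
For $q=n$, A3 is void and we set $\eta_0=+\infty$. We call $\ell,m,M,P_{\mathrm{in}},\eta_0$ the \emph{bounds} of the network.
\end{definition}

\section{Convergence Analysis}\label{sec:conv}

\subsection{Sufficient Conditions}
Fix $\eta\ge0$ and a set $\setK\subseteq[0,\infty)\times\R^{Nn}$ of pairs $(t,x)$ on which $Df_i$, $Dg_\epsilon$ and $Dh$ are bounded. We call \emph{metric} a bounded $C^1$ map $Q(t,x)=Q(t,x)^\T\ge0$, defined for all $t\ge0$ and $x$, that is Lipschitz in $x$ uniformly in $t$. For any symmetric $C^1$ matrix $Q$, we set
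\[
\DD Q=\dot Q+QA+A^\T Q+2\eta Q,
\]
where $\dot Q$ is the derivative along $\dot x=\Phi(x)$.

\begin{theorem}\label{thm:chain}
Let $T_0,\ldots,T_{r-1}$ be constant matrices, $\setX_0=\{0\}$ and $\setX_{j+1}=\setX_j+\im T_j^\T$, and let $\Pi_j$ be the orthogonal projector onto $\setX_j$. Suppose that $\setX_r=\R^{Nn}$ and that, for each $j<r$, one of the following holds.
\begin{enumerate}
\item[H1)] (Dissipation.) There are a metric $Q_j$ and a constant $c$ such that, on $\setK$ and for all $e\in\R^{Nn}$,
\begin{equation}\label{eq:step}
e^\T(\DD Q_j)e\le-\|T_je\|^2+c\big(\|\Pi_je\|+\|Ce\|\big)\|e\|.
\end{equation}
\item[H2)] (Forcing.) There is a forcing pair $(\lambda,S)$ at a subspace $W$ such that $\setX_j$ contains $W\otimes\im\Gamma^\T$ and $\delta_i\otimes\R^n$ for all $i\in\setZ_W$. The matrix $T_j$ stacks the blocks $k_\epsilon^\T\otimes\Gamma$ with $\lambda_\epsilon>0$, and these hyperedges satisfy $(Dg_\epsilon)^\sym\ge mI_q$ on $\setK$ for some $m>0$.
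\end{enumerate}
Then there are a uniformly positive definite metric $P$ and $\gamma,\kappa>0$ such that
\begin{equation}\label{eq:P}
\DD P\le-\gamma I+2\kappa C^\T C\quad\text{on }\setK,
\end{equation}
and $P$ is constant if the metrics in H1 are constant. With the gain $L=\kappa P(t,\hat x)^{-1}C(\hat x)^\T$, the following hold.
\begin{enumerate}
\item[(i)] If the states in $\setK$ form a bounded set, there is $\Delta>0$ such that \eqref{eq:goal} holds whenever $(t,x(t))\in\setK$ for all $t\ge0$ and $\|e(0)\|<\Delta$.
\item[(ii)] If $\setK=[0,\infty)\times\R^{Nn}$, $h$ is linear and the metrics in H1 are constant, then $L$ is constant and \eqref{eq:goal} holds globally.
\end{enumerate}
\end{theorem}

\begin{proof}
Below, $c$ and $c'$ denote positive constants that are independent of $e$ and of $(t,x)\in\setK$.

\emph{Step 1: forcing produces a quadratic form.} We show that under either hypothesis there is a symmetric $Q_j$ that satisfies \eqref{eq:step} and, for all $(t,x)$,
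\begin{equation}\label{eq:lower}
e^\T Q_je\ge-c\|\Pi_je\|\|e\|.
\end{equation}
Under H1 this is immediate. Under H2, let $Q=S\otimes\Gamma^\T\Gamma$, and call a term \emph{negligible} if its absolute value is at most $c\|\Pi_je\|\|e\|$. By H2,
\begin{equation}\label{eq:known}
\|e_i\|\le\|\Pi_je\|,\qquad\|(w^\T\otimes\Gamma)e\|\le\|w\|\|\Pi_je\|
\end{equation}
for $i\in\setZ_W$ and $w\in W$. With $z_\epsilon=(k_\epsilon^\T\otimes\Gamma)e$, equation \eqref{eq:A} gives
\begin{align}
e^\T Qe&=\sum_{i,l}S_{il}(\Gamma e_i)^\T\Gamma e_l,\label{eq:Qe}\\
e^\T QAe&=\sum_{i,l}S_{il}(\Gamma e_i)^\T\Gamma Df_l\,e_l\nonumber\\
&\quad+\sum_{\epsilon}\big[((Sb_\epsilon)^\T\otimes\Gamma)e\big]^\T Dg_\epsilon\, z_\epsilon.\label{eq:QAe}
\end{align}
By \eqref{eq:pair2}, each nonzero $S_{il}$ has an index in $\setZ_W$. Hence both sums over $i,l$ are negligible, by \eqref{eq:known}. If $\epsilon\notin\setE_W$, then $k_\epsilon\in W$, and the term of $\epsilon$ is negligible as well. If $\epsilon\in\setE_W$, then $Sb_\epsilon=-\lambda_\epsilon k_\epsilon+w_\epsilon$ with $w_\epsilon\in W$. Its term is therefore $-\lambda_\epsilon z_\epsilon^\T Dg_\epsilon z_\epsilon$ plus a negligible one. Thus
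\[
e^\T(\DD Q)e\le-2m\sum_{\epsilon\in\setE_W}\lambda_\epsilon\|z_\epsilon\|^2+c\|\Pi_je\|\|e\|,
\]
and a positive multiple $Q_j$ of $Q$ satisfies \eqref{eq:step} and \eqref{eq:lower}.

\emph{Step 2: assembling the forms.} For $j=r,r-1,\ldots,0$, we construct a metric $P_j$ and positive $\pi_j,\gamma_j,c_j$ such that $P_j\ge\pi_jI$ everywhere and
\begin{equation}\label{eq:induction}
\DD P_j\le-\gamma_jI+c_j(\Pi_j+C^\T C)\quad\text{on }\setK.
\end{equation}
Since $\Pi_r=I$ and $A$ is bounded on $\setK$, we can start from $P_r=I$. Suppose that $P_{j+1}$ is available. The positive semidefinite matrices $\Pi_{j+1}$ and $\Pi_j+T_j^\T T_j$ have the same kernel, so
\begin{equation}\label{eq:theta}
\Pi_{j+1}\le\theta(\Pi_j+T_j^\T T_j)
\end{equation}
for some $\theta>0$. Define
\begin{equation}\label{eq:recursion}
P_j=P_{j+1}+\theta c_{j+1}Q_j+a\Pi_j.
\end{equation}
By \eqref{eq:lower},
\[
e^\T P_je\ge\pi_{j+1}\|e\|^2-c\|\Pi_je\|\|e\|+a\|\Pi_je\|^2,
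\]
so we can fix $a$ large enough that $P_j\ge(\pi_{j+1}/2)I$.

Next, $e^\T(\DD\Pi_j)e=2(\Pi_je)^\T(A+\eta I)e\le c\|\Pi_je\|\|e\|$. We combine this with \eqref{eq:step}, \eqref{eq:theta} and \eqref{eq:induction} for $j+1$. The terms in $\|T_je\|^2$ cancel and, as $C$ is bounded,
\begin{align*}
e^\T(\DD P_j)e&\le-\gamma_{j+1}\|e\|^2+c'\big(\|\Pi_je\|+\|Ce\|\big)\|e\|\\
&\le-\frac{\gamma_{j+1}}2\|e\|^2+\frac{c'^2}{\gamma_{j+1}}\big(\|\Pi_je\|^2+\|Ce\|^2\big).
\end{align*}
This proves \eqref{eq:induction}. Since $\Pi_0=0$, \eqref{eq:P} holds with $P=P_0$, $\gamma=\gamma_0$ and $\kappa=c_0/2$. If all the $Q_j$ are constant, so is $P$.

\emph{Step 3: convergence.} Let $V=e^\T P(t,x(t))e$. In case (i), $A$ and $C$ are uniformly continuous on bounded sets, and $P^{-1}$ is bounded and uniformly Lipschitz in $x$. Hence
\[
\dot e=(A-\kappa P^{-1}C^\T C)e+o(\|e\|),
\]
with the matrices evaluated at $(t,x(t))$ and the remainder uniform on $\setK$. By \eqref{eq:P}, $\dot V\le-2\eta V-(\gamma/2)\|e\|^2$ as long as $V$ is below a fixed threshold. This sublevel set is invariant, and \eqref{eq:goal} follows because $P$ is bounded and uniformly positive definite.

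In case (ii), all solutions exist for all times, and $\dot e=(\bar A-LC)e$ holds exactly, with $\bar A=\int_0^1A(\hat x+se)\,\mathrm ds$. Inequality \eqref{eq:P} is affine in $A$, so it also holds for $\bar A$. Therefore
\begin{equation}\label{eq:Vdot}
\dot V\le-2\eta'V,\qquad\eta'=\eta+\gamma/(2\|P\|),
\end{equation}
which gives \eqref{eq:goal} with $\chi=(\|P\|\|P^{-1}\|)^{1/2}$.
\end{proof}

Step 3 is the standard contraction argument \cite{lohmiller1998}, with a gain of the form used in \cite{sanfelice2012}. Step 2 is in the spirit of the recursive constructions for triangular systems \cite{gauthier1994,hammouri2003} and of the cross terms used in hypocoercivity \cite{villani2009}. The ingredient specific to hypergraphs is H2. Hypothesis H1 alone already recovers the earlier conditions.

\begin{corollary}\label{cor:old}
Let $q=n$. Partition $\setV$ into $\setS_0,\ldots,\setS_{r-1}$ so that every hyperedge with a head in $\setS_j$ has all its nodes in $\setS_0\cup\dots\cup\setS_j$. Suppose that, along a bounded trajectory and with bounded gains, each $\setS_j$ satisfies the hypotheses of \cite[Theorem~2]{rizzello2026}, or those of \cite[Theorem~1]{rizzello2026} with a $C^1$ corrected Jacobian. Then Theorem~\ref{thm:chain}(i) applies with $\eta=0$, where $\setK$ is the graph of the trajectory.
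\end{corollary}

\begin{proof}
Let $T_j$ select the nodes of $\setS=\setS_j$. The corrected Jacobian in \cite{rizzello2026} is $A_\setS=T_jAT_j^\T-L_\setS CT_j^\T$, where $L_\setS$ collects the gains. Both theorems provide a bounded $P_\setS(t)>0$ with
\[
\dot P_\setS+P_\setS A_\setS+A_\setS^\T P_\setS\le-I.
\]
For their Theorem~2, it is a multiple of the identity. For their Theorem~1, it is a multiple of the solution of the frozen-time Lyapunov equation used in its proof. The ordering of the sets gives $T_jAe=T_jAT_j^\T T_je+T_jA\Pi_je$. Moreover, $\|CT_j^\T T_je\|\le\|Ce\|$, because each output depends on one node. Thus $\|T_jAe-A_\setS T_je\|\le c(\|\Pi_je\|+\|Ce\|)$, and H1 holds with $Q_j=T_j^\T P_\setS T_j$.
\end{proof}

Hypothesis H2 does not depend on the size of $Df_i$, on the strengths, or on $\eta$. This leads to our main sufficient condition.

\begin{theorem}\label{thm:global}
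Let $\setO$ be a forcing set. Fix $n$, $q$, the bounds in Definition~\ref{def:adm}, and $\eta\in[0,\eta_0)$. Then there are constant matrices $L$ and $P>0$ such that, for every admissible network with these bounds,
\begin{equation}\label{eq:quadratic}
\big(P(A(x)-LC)\big)^\sym<0\quad\text{for all }x,
\end{equation}
and \eqref{eq:goal} holds globally.
\end{theorem}

\begin{proof}
We build a chain for Theorem~\ref{thm:chain}(ii). The matrix $C$ is constant, and H1 holds with $T_0=C$ and $Q_0=0$. This gives $\setX_1=W_0\otimes\im\Gamma^\T$.

Suppose that the current subspace, with projector $\Pi$, contains $W_l\otimes\im\Gamma^\T$. If $q<n$, take $i\in\setZ_{W_l}$, let $Te=\xi$ be the last $n-q$ components of $e_i$, and set $Q=T^\T P_{\mathrm{in}}T$. The coupling does not act on these components, so A1 and A3 give
\[
e^\T(\DD Q)e\le-2(\eta_0-\eta)\xi^\T P_{\mathrm{in}}\xi+c\|\Gamma e_i\|\|e\|.
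\]
Since $\|\Gamma e_i\|\le\|\Pi e\|$, a multiple of $Q$ satisfies H1. After one such step for each $i\in\setZ_{W_l}$, the subspace contains $\delta_i\otimes\R^n$ for all these $i$. For $q=n$ this holds from the start.

If $W_l=\R^N$, the chain is complete. Otherwise, by A2, hypothesis H2 holds for the pair that yields $W_{l+1}$, and the next subspace contains $W_{l+1}\otimes\im\Gamma^\T$. Because $\setO$ is forcing, the process ends at $\R^{Nn}$.

For this chain, all the constants in the proof of Theorem~\ref{thm:chain} depend on $f_i$ and $g_\epsilon$ only through the bounds. Finally, \eqref{eq:quadratic} follows from \eqref{eq:P}.
\end{proof}

\begin{remark}
Let $q=n$, and suppose that A1 fails but the node states remain in a known compact set, as for bounded trajectories of Lorenz nodes. In the observer, multiply each $f_i$ by a smooth, compactly supported function that equals one on this set. The true trajectory also solves the modified equations, which satisfy A1. Theorem~\ref{thm:global} then gives convergence from every $\hat x(0)$.
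\end{remark}

\subsection{Necessity of Forcing}
The hypothesis on $\setO$ in Theorem~\ref{thm:global} cannot be weakened, even for homogeneous networks. The proof uses two lemmas from the Appendix.

\begin{theorem}\label{thm:converse}
Suppose that $\setO$ is not a forcing set, and let $1\le q\le n$.
\begin{enumerate}
\item[(i)] There are a smooth, homogeneous, admissible network and a finite list of its equilibria $x^s$ with the following property. No constant $P>0$ and no gains $L^s$ satisfy $(P(A(x^s)-L^sC))^\sym<0$ for all $s$.
\item[(ii)] Let $q\ge N-|\setO|$, or let $q\ge2$ and every hyperedge have one head. Then some smooth, homogeneous, admissible network has a nontrivial segment of equilibria with the same output. For this network, no observer of any structure is locally convergent at these equilibria.
\end{enumerate}
\end{theorem}

\begin{proof}
We construct the networks for $n=q$. For $n>q$, append decoupled variables $\dot\xi_i=-\xi_i$ and pad the state vectors below with zeros. Let $W=W_\star\ne\R^N$, and take $X\in\R^{N\times d}$ and $p_i,z_\epsilon,u_\epsilon,v_i\in\R^d$ from Lemma~\ref{lem:dual}. Note that $1\le d\le N-|\setO|$, and that $p_i=0$ for $i\in\setO$.

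\emph{Part (i).} For each $\epsilon\in\setE_W$, choose a basis of $\R^d$ whose mean is $u_\epsilon$ and whose vectors $\omega$ all satisfy $z_\epsilon^\T\omega>0$. Since $z_\epsilon^\T u_\epsilon>0$, we can take the $d$ vertices of a small simplex centered at $u_\epsilon$ in the hyperplane $u_\epsilon+u_\epsilon^\perp$. Choose one more basis, whose vectors satisfy $p_i^\T\omega\ne0$ for all $i\notin\setZ_W$. List the vectors of all these bases as $\omega^s$.

There are scalars $c_\epsilon^s>0$ and $a_i^s\in\R$ such that, for all $\epsilon$ and $i$,
\begin{equation}\label{eq:mix}
\sum_sc_\epsilon^s(z_\epsilon^\T\omega^s)\omega^s=u_\epsilon,\quad\sum_sa_i^s(p_i^\T\omega^s)\omega^s=-v_i.
\end{equation}
Indeed, for $\epsilon\in\setE_W$, set $c_\epsilon^s=\tau$ outside the basis chosen for $\epsilon$, and solve for the remaining $d$ coefficients. These are positive at $\tau=0$, and hence for small $\tau>0$. For $i\notin\setZ_W$, expand $-v_i$ in the last basis. In the remaining cases $z_\epsilon=u_\epsilon=0$ and $p_i=v_i=0$, and we take $c_\epsilon^s=1$, $a_i^s=0$.

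Let $A^s=\diag(a_i^s)+\sum_\epsilon c_\epsilon^sb_\epsilon k_\epsilon^\T$. By \eqref{eq:mix}, row $i$ of $\sum_sA^sX\omega^s(\omega^s)^\T$ is the transpose of $-v_i+\sum_\epsilon(b_\epsilon)_iu_\epsilon$, which is zero. Lemma~\ref{lem:realize} provides a network with equilibria $x^s$ such that $A(x^s)=A^s\otimes I_q$. Fix a unit vector $\psi\in\R^q$, and set $e^s=X\omega^s\otimes\psi\ne0$. Then $Ce^s=0$ and $\sum_sA(x^s)e^s(e^s)^\T=0$. Consequently, for all $P$ and $L^s$,
\begin{multline*}
\sum_s(e^s)^\T P\big(A(x^s)-L^sC\big)e^s\\
=\operatorname{tr}\Big(P\sum_sA(x^s)e^s(e^s)^\T\Big)=0,
\end{multline*}
so the summands cannot all be negative.

\emph{Part (ii).} If $q\ge N-|\setO|$, we use the same vectors. In the single-head case, we use those with $d=2$ from the last claim of Lemma~\ref{lem:dual}. In both cases we pad them with zeros to obtain vectors of $\R^q$. For $z\ne0$, the matrix
\[
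\Psi(z,u)=\big((z^\T u)I_q+uz^\T-zu^\T\big)/\|z\|^2
\]
maps $z$ to $u$, and its symmetric part is $(z^\T u)I_q/\|z\|^2$. Set
\begin{equation}\label{eq:FG}
G_\epsilon=\Psi(z_\epsilon,u_\epsilon),\qquad F_i=\Psi(p_i,-v_i)
\end{equation}
for $\epsilon\in\setE_W$ and $i\notin\setZ_W$, and $G_\epsilon=I_q$, $F_i=0$ otherwise. Then $G_\epsilon^\sym>0$ for all $\epsilon$.

The vector $p=[p_1;\ldots;p_N]$ is nonzero, and it satisfies $Cp=0$ and $(k_\epsilon^\T\otimes I_q)p=z_\epsilon$. Hence
\begin{equation}\label{eq:kernel}
\Big(\diag(F_i)+\sum_\epsilon b_\epsilon k_\epsilon^\T\otimes G_\epsilon\Big)p=0,
\end{equation}
since block $i$ of the left side is $F_ip_i+v_i=0$. By Lemma~\ref{lem:realize}, some network is affine near an equilibrium $x^\star$, with the matrix in \eqref{eq:kernel} as its Jacobian. For small $|\tau|$, the points $x^\star+\tau p$ are equilibria with the same output. An observer with a given initial state returns the same estimate for all of them, so it converges to at most one.
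\end{proof}

Theorems~\ref{thm:global} and~\ref{thm:converse}(i) show that, in any fixed dimensions, \eqref{eq:quadratic} is solvable for every admissible network if and only if $\setO$ is forcing. In the dimensions of part (ii), more is true. If every homogeneous admissible network has some locally convergent observer, then every admissible network has a global observer \eqref{eq:observer} with constant gains.

\subsection{Weakly Expanding Nodes and Strong Coupling}
When the coupling dominates the expansion of the nodes, fewer sensors may be enough. Damped pairs capture this effect.

\begin{theorem}\label{thm:damped}
Let $q=n$.
\begin{enumerate}
\item[(i)] Let $\setO$ be a damped forcing set, and fix $\ell,m,M$. There are $\rho>0$ and a constant $L$ such that \eqref{eq:goal} holds globally, with $\eta=0$, for every admissible network with these bounds and $(Df_i)^\sym\le\rho I_n$. The last condition can be dropped if all the strengths and the gain are multiplied by any $\sigma\ge\max\{1,\ell/\rho\}$.
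\item[(ii)] Let $\setO$ not be a damped forcing set, and let $n\ge N-|\setO|$. Then some linear admissible network, not necessarily homogeneous, has $(Df_i)^\sym\le0$ for all $i$ and a line of equilibria with zero output.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), first consider networks with $(Df_i)^\sym\le0$ and $\|Df_i\|\le\ell+1$, and let $\eta=0$. In Step 1 of the proof of Theorem~\ref{thm:chain}, a damped pair adds the terms $S_{ii}\|e_i\|^2\ge0$ to \eqref{eq:Qe} and $S_{ii}e_i^\T Df_ie_i\le0$ to \eqref{eq:QAe}, for $i\notin\setZ_W$. Hence \eqref{eq:step} and \eqref{eq:lower} remain valid. The proof of Theorem~\ref{thm:global} then gives constant $P,\gamma,\kappa$ that satisfy \eqref{eq:P} for all these networks.

Let $\rho=\min\{1,\gamma/(4\|P\|)\}$. For a network as in the statement, we apply this conclusion to the vector fields $f_i(x_i)-\rho x_i$, for which the network Jacobian is $A-\rho I$. We obtain
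\[
PA+A^\T P\le-(\gamma/2)I+2\kappa C^\T C,
\]
and Step 3 gives global convergence. For the last claim, the change of time $t\mapsto\sigma t$ restores the original strengths and gain, and replaces $f_i$ by $f_i/\sigma$. The Jacobian of $f_i/\sigma$ has norm at most $\min\{\ell,\rho\}$.

For (ii), apply the damped version of Lemma~\ref{lem:dual}, and define $F_i$ and $G_\epsilon$ as in \eqref{eq:FG}. Now $F_i^\sym\le0$, because $p_i^\T v_i\ge0$. Take $f_i(x_i)=F_ix_i$ and $g_\epsilon(z)=G_\epsilon z$. By \eqref{eq:kernel}, every multiple of $p$ is an equilibrium, and its output is zero.
\end{proof}

\section{Design of the observer}\label{sec:design}

The subspace $W^+$ is computed by one linear program: maximize $\sum_{\epsilon\in\setE_W}t_\epsilon$ subject to \eqref{eq:pair1}, \eqref{eq:pair2}, $0\le t_\epsilon\le1$ and $t_\epsilon\le\lambda_\epsilon$. The pairs form a convex cone, so at the optimum $t_\epsilon=1$ if some pair has $\lambda_\epsilon>0$, and $t_\epsilon=0$ otherwise. Each $W_j$ is spanned by some of the vectors $\delta_i$ and $k_\epsilon$, so the size of the data stays polynomial. For rational weights, forcing can thus be tested in polynomial time, without simulating any trajectory.

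Every superset of a forcing set is forcing. Indeed, \eqref{eq:quadratic} is preserved if the additional outputs are given zero gains, and Theorem~\ref{thm:converse}(i) then implies the claim. It follows that Algorithm~\ref{alg:main} returns a forcing set with no forcing proper subset. By Theorem~\ref{thm:damped}, the same selection procedure works for damped forcing sets.

\begin{algorithm}
\caption{Node selection and gain design}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input} hypergraph, bounds, rate $\eta<\eta_0$
\STATE \textbf{Output} $\setO$, $L$
\STATE $\setO=\setV$;
\FOR{$i=1,\ldots,N$}
\STATE Run \eqref{eq:closure} from $\setO\setminus\{i\}$;
\STATE If $W_\star=\R^N$, remove $i$ from $\setO$;
\ENDFOR
\STATE Form the chain in the proof of Theorem~\ref{thm:global};
\STATE Compute $P$ and $\kappa$ from \eqref{eq:recursion}, and set $L=\kappa P^{-1}C^\T$.
\end{algorithmic}
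\end{algorithm}

Finding a forcing set of minimum cardinality is NP-hard: by Remark~\ref{rem:single}, it includes computing the zero forcing number of an undirected graph, which is NP-hard \cite{aazami2008}. For strongly coupled layered networks, however, the minimum number of sensors is explicit. Let $B$ be the matrix with columns $b_\epsilon$.

\begin{corollary}\label{cor:layers}
Let $q=n$. Suppose that $\setV$ is partitioned into ordered layers, and that each hyperedge has its heads in one layer, its tails in earlier layers, and equal weights on its heads. If the nodes outside $\setO$ index a basis of the row space of $B$, then $\setO$ is a damped forcing set, with $N-\rank B$ nodes. With fewer measured nodes, the network with $f_i=0$ and $g_\epsilon(z)=z$ has no convergent observer, whatever the strengths.
\end{corollary}

\begin{proof}
Let $W$ be the limit of \eqref{eq:closure} for damped pairs. Fix a layer, and suppose by induction that all earlier layers lie in $\setZ_W$. Let $S$ be diagonal, with ones on this layer and zeros elsewhere. If the heads of $\epsilon$ lie in another layer, then $Sb_\epsilon=0$, and we set $\lambda_\epsilon=0$. Otherwise we set $\lambda_\epsilon=\sigma_\epsilon|\mathcal H(\epsilon)|$, which gives
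\[
\lambda_\epsilon k_\epsilon+Sb_\epsilon=\lambda_\epsilon k_\epsilon+b_\epsilon=\lambda_\epsilon\alpha_\epsilon\in W.
\]
Restricted to $\setE_W$, this is a damped pair at $W$. As $W$ is the limit, no hyperedge entering the layer is unresolved, and so $b_\epsilon\in W$ for all these hyperedges.

The rows of $B$ indexed by the unmeasured nodes of the layer are independent, and they vanish outside the columns of these hyperedges. Hence these $b_\epsilon$, together with $W_0$, span every $\delta_i$ of the layer. This completes the induction.

If $|\setO|<N-\rank B$, the kernel of $\sum_\epsilon b_\epsilon k_\epsilon^\T$ contains a nonzero vector that vanishes on $\setO$. This vector generates a line of equilibria with zero output.
\end{proof}

\section{Observing under parametric and measurement uncertainties}\label{sec:robust}

Let the true network be $\dot x=\Phi(x)+w(t)$, $y=Cx+\nu(t)$, with $\|w(t)\|\le\bar w$ and $\|\nu(t)\|\le\bar\nu$. This includes parametric mismatches. If each $f_i$ is Lipschitz in its parameters with constant $\mathfrak f$, and these differ from their nominal values by at most $\bar\mu$, we can take $\bar w=\sqrt N\mathfrak f\bar\mu$. The bound in \cite[Theorem~3]{rizzello2026} concerns the linearized error. The next one concerns the actual error, for perturbations of any size.

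\begin{theorem}\label{thm:robust}
In the setting of Theorem~\ref{thm:chain}(ii), Theorem~\ref{thm:global} or Theorem~\ref{thm:damped}(i), for all initial conditions and all $t\ge0$,
\[
\|e(t)\|\le\chi\exp(-\eta't)\|e(0)\|+\frac{\chi}{\eta'}\big(\bar w+\|L\|\bar\nu\big).
\]
\end{theorem}

\begin{proof}
The error satisfies $\dot e=(\bar A-LC)e+w-L\nu$. Hence \eqref{eq:Vdot} becomes
\[
\dot V\le-2\eta'V+2\sqrt V\|P\|^{1/2}(\bar w+\|L\|\bar\nu).
\]
The claim follows from the comparison principle applied to $\sqrt V$, with $\chi=(\|P\|\|P^{-1}\|)^{1/2}$.
\end{proof}

\section{Application to opinion dynamics}\label{sec:opinion}

We consider the scalar opinion model studied in \cite{rizzello2026}, where $y_i=x_i$ and
\begin{align*}
f(x_i)&=-x_i+2\tanh x_i,\\
g(z)&=0.2z+0.3\big(\varphi(z+2)-\varphi(z-2)\big),
\end{align*}
with $\varphi(s)=s\tanh s$. Here $|f'|\le1$ and $\varphi'(s)=\tanh s+s/\cosh^2s$. The first term of $\varphi'$ is increasing and bounded by one in modulus. The second has the sign of $s$ and modulus at most $1/2$, because $\cosh^2s\ge1+s^2$. Therefore $-1/2\le\varphi'(z+2)-\varphi'(z-2)\le3$, that is, $0.05\le g'\le1.1$. The model is thus admissible on every hypergraph.

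Take $N=3J$ individuals, arranged in $J\ge2$ layers of three. Each node of layer $j+1$ is the only head of one hyperedge, whose tails are two nodes of layer $j$ with weights $1/2$. The three nodes of a layer use the three different pairs. All strengths are equal to $\sigma\in(0,0.9]$.

\emph{The earlier design needs $N$ sensors.} The associated signed graph is acyclic, so the algorithm of \cite{rizzello2026} examines one node at a time. At the equilibrium $x=0$, the corrected Jacobian of an unmeasured node is at least $f'(0)-1.1\sigma>0$. Both convergence theorems of \cite{rizzello2026} therefore fail for that node. If the guarantee is to cover a set of initial opinions containing $0$, every node must be measured.

\emph{Three sensors suffice.} Let $\setO$ be the last layer. A known node outside the first layer has one incoming hyperedge, which it resolves by Remark~\ref{rem:single}. Once layer $j+1$ is known, $W$ thus acquires the three vectors $(\delta_i+\delta_l)/2$ formed by the pairs of layer $j$, and these span that layer. Hence $\setO$ is forcing. By Theorem~\ref{thm:global}, these three opinions reconstruct all $N$, from any initial estimate and at any prescribed rate. No source node is measured, so root components need not always carry a sensor. No smaller set is forcing, since there are only $N-3$ vectors $k_\epsilon$.

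\emph{Zero forcing on the underlying graph does not give this conclusion.} Replace each hyperedge by two edges from its tails to its head. A zero forcing set of the resulting digraph contains the last layer, whose nodes are in-neighbors of no node. It also meets every other layer $j$: otherwise each node of layer $j+1$ has two unknown in-neighbors, and no node of layer $j$ can be the first to be forced. Such a set has at least $N/3+2$ nodes. The reduction to three sensors is therefore due to the higher-order structure.

\section{Conclusions}\label{sec:conclusion}

We have extended the local conditions of \cite{rizzello2026} with a forcing rule on directed hypergraphs. For admissible networks, measuring a forcing set yields a global and robust exponential observer with constant gains. For any other measured set, some admissible network has no constant quadratic Lyapunov function for the linearized error and, in the dimensions of Theorem~\ref{thm:converse}(ii), some admissible network has no observer at all.

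Some limitations remain. The converse results concern the whole class, so a particular network may be observable from a set that is not forcing. Outside the dimensions of Theorem~\ref{thm:converse}(ii), we have not excluded observers that lack a constant quadratic Lyapunov function. Finally, the gain may send each output to every node of the observer, and the recursion \eqref{eq:recursion} can make it very large when the chain is long. Quantifying the resulting trade-off between the number of sensors and the sensitivity to noise is a natural next step.

\appendices
\section{Two auxiliary lemmas}

\begin{lemma}\label{lem:dual}
Let $W=W_\star\ne\R^N$, and let the columns of $X\in\R^{N\times d}$ be an orthonormal basis of $W^\perp$. Set $p_i=X^\T\delta_i$ and $z_\epsilon=X^\T k_\epsilon$. Then $p_i=0$ exactly when $i\in\setZ_W$, and $z_\epsilon=0$ exactly when $\epsilon\notin\setE_W$. Moreover, there are $u_\epsilon\in\R^d$, equal to zero for $\epsilon\notin\setE_W$, such that, with $v_i=\sum_\epsilon(b_\epsilon)_iu_\epsilon$,
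\begin{equation}\label{eq:dual}
z_\epsilon^\T u_\epsilon>0\ \ (\epsilon\in\setE_W),\qquad v_i=0\ \ (i\in\setZ_W).
\end{equation}
If $W$ is instead the limit for damped pairs, we can also require $p_i^\T v_i\ge0$ for all $i$. If every hyperedge has one head, the conclusions for forcing pairs also hold for some $X\in\R^{N\times2}$ with columns in $W^\perp$.
\end{lemma}

\begin{proof}
The first claim holds because $\ker X^\T=W$. If $\setE_W=\emptyset$, take all $u_\epsilon=0$. Otherwise, suppose that the system for the $u_\epsilon$ has no solution. Motzkin's theorem gives a nonzero $\lambda\ge0$, scalars $\varsigma_i\ge0$ and vectors $r_i\in\R^d$ such that, for all $\epsilon\in\setE_W$,
\begin{equation}\label{eq:motzkin}
\lambda_\epsilon z_\epsilon+\sum_{i\notin\setZ_W}(b_\epsilon)_i\varsigma_ip_i+\sum_{i\in\setZ_W}(b_\epsilon)_ir_i=0.
\end{equation}
In the undamped case all $\varsigma_i$ are zero. Define
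\[
S=\sum_{i\notin\setZ_W}\varsigma_i\delta_i\delta_i^\T+\sum_{i\in\setZ_W}\big(Xr_i\delta_i^\T+\delta_ir_i^\T X^\T\big).
\]
Since $X^\T X=I_d$ and $X^\T\delta_i=0$ for $i\in\setZ_W$, equation \eqref{eq:motzkin} states that $X^\T(\lambda_\epsilon k_\epsilon+Sb_\epsilon)=0$. So $(\lambda,S)$ is a forcing pair, respectively a damped pair, at $W$ with $\lambda\ne0$. This contradicts $W^+=W$.

For the last claim, choose the two columns of $X$ in $W^\perp$ so that $p_i\ne0$ for $i\notin\setZ_W$, $z_\epsilon\ne0$ for $\epsilon\in\setE_W$, and $z_\epsilon,z_{\epsilon'}$ are independent whenever $k_\epsilon,k_{\epsilon'}$ are independent modulo $W$. This is possible because it only requires avoiding the zeros of finitely many nonzero polynomials on $W^\perp\times W^\perp$.

System \eqref{eq:dual} splits according to the head of each hyperedge. For heads outside $\setZ_W$, take $u_\epsilon=z_\epsilon$. Suppose that the subsystem of a known head $i$ has no solution. Motzkin's theorem gives $r\in\R^2$ and a nonzero $\lambda\ge0$ with $\lambda_\epsilon z_\epsilon=\sigma_\epsilon r$ for all unresolved $\epsilon$ entering $i$. Then $r\ne0$, so all these $z_\epsilon$ are positive multiples of $r$. By the choice of $X$, the corresponding $k_\epsilon$ are proportional modulo $W$, and applying $X^\T$ shows that the factors are positive. Remark~\ref{rem:single} then gives $W^+\ne W$, a contradiction.
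\end{proof}

\begin{lemma}\label{lem:realize}
Let $s$ range over a finite set, and let $F_i^s,G_\epsilon^s\in\R^{q\times q}$ with $(G_\epsilon^s)^\sym>0$. There is a smooth, homogeneous, admissible network with $n=q$ that has equilibria $x^s$ near which $\Phi$ is affine, with Jacobian $\diag(F_i^s)+\sum_\epsilon b_\epsilon k_\epsilon^\T\otimes G_\epsilon^s$.
\end{lemma}

\begin{proof}
Choose the $x^s$ so that all the points $x_i^s$ are distinct, and all the points $\zeta_\epsilon^s=(k_\epsilon^\T\otimes I_q)x^s$ are distinct and nonzero. As the $k_\epsilon$ are distinct and nonzero, this excludes only finitely many proper subspaces. Take $r_0>0$ such that, in each of the two families, the closed balls of radius $r_0$ around the points are disjoint, and such that the balls around the $\zeta_\epsilon^s$ miss the origin.

Let $m_0\in(0,1]$ and $M_0>0$ satisfy $(G_\epsilon^s)^\sym\ge m_0I$ and $\|G_\epsilon^s-I\|\le M_0$ for all $\epsilon$ and $s$. Fix a smooth $\phi_0:\R\to[0,1]$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $\tau>0$, set $\phi(r)=\phi_0(\tau\ln(r_0/r))$ and $\phi(0)=1$. Then $\phi=1$ near $0$ and $\phi=0$ on $[r_0,\infty)$. We take $\tau$ so small that $M_0|r\phi'(r)|\le m_0/2$ for all $r$. Define
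\begin{align*}
g(z)&=z+\sum_{\epsilon,s}\phi(\|z-\zeta_\epsilon^s\|)(G_\epsilon^s-I)(z-\zeta_\epsilon^s),\\
f(z)&=\sum_{i,s}\phi(\|z-x_i^s\|)\Big(F_i^s(z-x_i^s)-\sum_\epsilon(b_\epsilon)_i\zeta_\epsilon^s\Big).
\end{align*}
The map $f$ is smooth and compactly supported, so A1 holds. At distance $r\le r_0$ from $\zeta_\epsilon^s$, the Jacobian $Dg$ differs from $(1-\phi(r))I+\phi(r)G_\epsilon^s$ by a matrix of norm at most $M_0|r\phi'(r)|$. Elsewhere, $Dg=I$. Hence A2 holds with $m=m_0/2$.

Finally, $g(0)=0$, $g(\zeta_\epsilon^s)=\zeta_\epsilon^s$ and $f(x_i^s)=-\sum_\epsilon(b_\epsilon)_i\zeta_\epsilon^s$, so each $x^s$ is an equilibrium. Near $x_i^s$ and $\zeta_\epsilon^s$, the maps $f$ and $g$ are affine, with Jacobians $F_i^s$ and $G_\epsilon^s$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{boccaletti2023} S. Boccaletti \emph{et al.}, ``The structure and dynamics of networks with higher order interactions,'' \emph{Phys. Rep.}, vol. 1018, 2023.
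\bibitem{dellarossa2023} F. Della Rossa, D. Liuzza, F. Lo Iudice, and P. De Lellis, ``Emergence and control of synchronization in networks with directed many-body interactions,'' \emph{Phys. Rev. Lett.}, vol. 131, 2023.
\bibitem{pickard2023} J. Pickard, A. Surana, A. Bloch, and I. Rajapakse, ``Observability of hypergraphs,'' arXiv:2304.04883, 2023.
\bibitem{zhang2024} C. Zhang, H. Yang, S. Cui, B. Jiang, and M. Cao, ``Global and local observability of hypergraphs,'' arXiv:2405.18969, 2024.
\bibitem{pickard2026} J. Pickard, X. Mao, S. Yang, and C. Chen, ``Structural controllability of large-scale hypergraphs,'' arXiv:2603.19955, 2026.
\bibitem{rizzello2026} R. Rizzello, D. Salzano, S. Boccaletti, and P. De Lellis, ``Observing the state of networks with directed higher-order interactions,'' arXiv:2605.10489, 2026.
\bibitem{aim2008} AIM Minimum Rank -- Special Graphs Work Group, ``Zero forcing sets and the minimum rank of graphs,'' \emph{Linear Algebra Appl.}, vol. 428, 2008.
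\bibitem{monshizadeh2014} N. Monshizadeh, S. Zhang, and M. K. Camlibel, ``Zero forcing sets and controllability of dynamical systems defined on graphs,'' \emph{IEEE Trans. Autom. Control}, vol. 59, 2014.
\bibitem{trefois2015} M. Trefois and J.-C. Delvenne, ``Zero forcing number, constrained matchings and strong structural controllability,'' \emph{Linear Algebra Appl.}, vol. 484, 2015.
\bibitem{mousavi2019} S. S. Mousavi, M. Haeri, and M. Mesbahi, ``Strong structural controllability of signed networks,'' arXiv:1908.05732, 2019.
\bibitem{hogben2018} L. Hogben, ``Zero forcing and maximum nullity for hypergraphs,'' arXiv:1808.09908, 2018.
\bibitem{gauthier1994} J.-P. Gauthier and I. A. K. Kupka, ``Observability and observers for nonlinear systems,'' \emph{SIAM J. Control Optim.}, vol. 32, 1994.
\bibitem{hammouri2003} H. Hammouri and M. Farza, ``Nonlinear observers for locally uniformly observable systems,'' \emph{ESAIM Control Optim. Calc. Var.}, vol. 9, pp. 353--370, 2003.
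\bibitem{hammouri2010} H. Hammouri, G. Bornard, and K. Busawon, ``High gain observer for structured multi-output nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 55, pp. 987--992, 2010.
\bibitem{arcak2001} M. Arcak and P. Kokotovi\'c, ``Nonlinear observers: a circle criterion design and robustness analysis,'' \emph{Automatica}, vol. 37, 2001.
\bibitem{nugroho2020} S. A. Nugroho and A. F. Taha, ``Towards understanding sensor and control nodes selection in nonlinear dynamic systems: Lyapunov theory meets branch-and-bound,'' arXiv:2012.14020, 2020.
\bibitem{schrijver1986} A. Schrijver, \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
\bibitem{lohmiller1998} W. Lohmiller and J.-J. E. Slotine, ``On contraction analysis for non-linear systems,'' \emph{Automatica}, vol. 34, 1998.
\bibitem{sanfelice2012} R. G. Sanfelice and L. Praly, ``Convergence of nonlinear observers on $\R^n$ with a Riemannian metric (Part I),'' \emph{IEEE Trans. Autom. Control}, vol. 57, 2012.
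\bibitem{villani2009} C. Villani, ``Hypocoercivity,'' \emph{Mem. Amer. Math. Soc.}, vol. 202, no. 950, 2009.
\bibitem{aazami2008} A. Aazami, ``Hardness results and approximation algorithms for some problems on graphs,'' Ph.D. dissertation, University of Waterloo, 2008.
\end{thebibliography}

\end{document}
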